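\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\En}{\mathcal{E}_s}
\DeclareMathOperator{\Cp}{Cap}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Discrete energy, dimension profiles and concentration of data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betti et al.\ showed that if $n$ points have bounded discrete $s$-energy, then $O(n^{2k/(s+k)})$ of them lie on a set with covering numbers $O(\delta^{-k})$, where $k<s$. We improve this in two ways, for points in $[0,1]^d$ and $0<s<d$. First, for every compact set and every sufficiently large energy bound, we determine the largest possible concentration up to an absolute constant. The exact exponent is obtained by replacing $k$ with the $s$-dimensional box dimension profile of the set, which can be strictly smaller. We also treat neighborhoods of every thickness. Second, we bound the number of $k$-planes containing $m$ points each, assuming that two points lie on boundedly many of the planes. This bound contains the estimate for one plane. For non-integer $s>2k$ it is sharp up to a constant for $2\le m\le cn^{2k/(s+k)}$.
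\end{abstract}

\section{Introduction}

Dimension reduction succeeds when much of a data set lies near an object of low dimension. It is therefore useful to have a computable quantity which certifies that this does not happen. Betti et al.\ \cite{B} proposed the discrete $s$-energy
\[
I_s(P_n)=n^{-2}\sum_{p\ne p';\ p,p'\in P_n}|p-p'|^{-s}
\]
of a set $P_n\subset\R^d$ of $n$ points; see \cite{IRU,N} for its role in the dimension theory of finite sets. Let $N_E(\delta)$ be the least number of sets of diameter at most $\delta$ that cover a compact set $E$, and suppose that
\begin{equation}\label{cover}
N_E(\delta)\le\max(C_E\delta^{-k},1)\qquad\text{for all }\delta>0.
\end{equation}
The main result of \cite{B}, Theorem 4 there, says that for $s>k>0$,\footnote{In \cite{B} the covers consist of balls of radius $\delta$, but the proof uses that two points in one piece are within $\delta$ of each other. We therefore use diameters. This changes $C_E$ by a factor of at most $2^k$.}
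\begin{equation}\label{old}
|P_n\cap E|\le\Big(1+C_E^{s/k}\big(\tfrac sk-1\big)I_s(P_n)\Big)^{\frac k{s+k}}\,n^{\frac{2k}{s+k}}.
\end{equation}
The exponent is attained by placing a fine grid on one $k$-plane. This example leaves two questions open.

The first is what happens for a given set $E$. Take the points $z/|z|^2$, with $z\in\{1,2,\dots\}^2$, together with the origin. This set has Minkowski dimension $1$, so for $s=3/2$ the exponent in \eqref{old} is $4/5$. We shall see that the true exponent is $8/11$. The question amounts to finding the growth of the minimal Riesz energy of $E$. This has been studied for rectifiable sets \cite{HS} and for self-similar sets \cite{RV,AR}, and for $s>d$ it is governed by the Minkowski dimension \cite{BHS}. We answer it for all compact sets, using the capacity with which Falconer \cite{F} described the box dimensions of projections.

The second question is how many linear relations can each hold on a sizable part of the data. Call a plane \emph{$m$-rich} if it contains at least $m$ points of $P_n$. Any $n$ points have $O(n^2/m^3+n/m)$ $m$-rich lines \cite{ST}. Solymosi and Tao \cite{SoT} extended this, with a loss of $n^\epsilon$, to $k$-planes that meet pairwise in at most one point. For homogeneous sets, which are perturbed grids in $\R^d$, Solymosi and Vu \cite{SV} obtained $O(n^2/m^{d+1})$ rich lines. Bounds for sets with few points on any hyperplane are in \cite{DG,HaS,Z}. Under an energy bound, adding up the energies of the individual planes, as estimated in \cite{B}, gives $O(n^2/m^{1+s/k})$ planes. We show that for non-integer $s$ this is too large by a power of $n$ whenever $m=n^\theta$ with $0<\theta<k/s$.

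\subsection{Structure of the paper}

Section \ref{results} contains the definitions, the statements and two examples. Section \ref{oneset} proves the results about one set, and Section \ref{manyplanes} proves those about many planes.

\medskip
{\bf Theoretical results:} Theorem \ref{main} determines how many points with a given total energy fit on an arbitrary compact set, up to rounding and a factor of $(1+\sqrt5)/2$. For $s<d$ and a sufficiently large energy bound, Theorem \ref{profile} deduces the exact exponent, and Theorem \ref{thick} treats neighborhoods. Theorem \ref{planes} counts rich $k$-planes when two points lie on boundedly many of them. Theorem \ref{sharp} shows that this count is sharp for non-integer $s\in(2k,d)$, and for every $s\in(k,d)$ when $m\ge n^{k/s}$.

\medskip
{\bf Future directions:} We do not settle the number of rich planes for $m<n^{k/s}$ when $s$ is an integer or $s<2k$. The count also concerns points lying exactly on the planes. A version for slabs would be useful for noisy data.

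\section{Capacity and concentration of data sets}\label{results}

\subsection{Definitions and core results}

Throughout, $E\subset\R^d$ is nonempty and compact, $s>0$ and $n\ge2$. For a finite set $Q$ we write
\[
\En(Q)=\sum_{p\ne p';\ p,p'\in Q}|p-p'|^{-s},
\]
so that $\En(P_n)=n^2I_s(P_n)$. Constants in $\lesssim$ and $\approx$ depend only on $d$ and $s$, unless we say otherwise.

Following \cite{F}, put $\phi_\delta(x)=\min(1,\delta^s|x|^{-s})$ and
\[
\frac1{\Cp_\delta(E)}=\min_\mu\iint\phi_\delta(x-y)\,d\mu(x)\,d\mu(y),
\]
where $\mu$ ranges over probability measures on $E$. The upper and lower \emph{box dimension profiles} of $E$ are
\[
\overline k_s(E)=\limsup_{\delta\to0}\frac{\log\Cp_\delta(E)}{\log(1/\delta)},\qquad
\underline k_s(E)=\liminf_{\delta\to0}\frac{\log\Cp_\delta(E)}{\log(1/\delta)}.
\]
Dimension profiles are due to Falconer and Howroyd. For an integer $s<d$ they give the Minkowski dimensions of almost every projection of $E$ to an $s$-dimensional subspace \cite[Theorem 1.1]{F}.

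If $\delta<\delta'$, then $\phi_\delta\le\phi_{\delta'}\le(\delta'/\delta)^s\phi_\delta$, and so
\begin{equation}\label{mono}
1\le\Cp_{\delta'}(E)\le\Cp_\delta(E)\le(\delta'/\delta)^s\Cp_{\delta'}(E).
\end{equation}
Hence $\delta^{-s}\Cp_\delta(E)$ decreases strictly and continuously from $\infty$ to $0$.

\begin{definition}
For $T>0$, let $\delta_E(T)$ be the solution of $\Cp_\delta(E)=T\delta^s$, and let $\Gamma_E(T)$ be the common value of the two sides.
\end{definition}

The function $\delta_E$ is decreasing, and $\Gamma_E(T)^2=T\delta^s\Cp_\delta(E)$ at $\delta=\delta_E(T)$. Thus \eqref{mono} gives
\begin{equation}\label{gamma}
1\le\Gamma_E(T)\le\Gamma_E(aT)\le\sqrt a\,\Gamma_E(T)\qquad\text{for }a\ge1.
\end{equation}

\begin{theorem}\label{main}
Let $E\subset\R^d$ be nonempty and compact, and let $s>0$.

{\rm(a)} Let $P_n\subset\R^d$, $m=|P_n\cap E|$ and $T=n^2I_s(P_n)$. Then
\begin{equation}\label{basic}
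m^2\le\Cp_\delta(E)\,(m+\delta^sT)\qquad\text{for all }\delta>0.
\end{equation}
In particular,
\[
|P_n\cap E|\le\frac{1+\sqrt5}2\,\Gamma_E\big(n^2I_s(P_n)\big),
\]
and the constant cannot be lowered.

{\rm(b)} For every $T>0$ there is a set $Q\subset E$ with $|Q|=\lfloor\Gamma_E(T)\rfloor$ and $\En(Q)\le T$.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains \eqref{old}. By Cauchy--Schwarz, every probability measure on $E$ satisfies $(\mu\times\mu)\{|x-y|\le r\}\ge1/N_E(r)$. Therefore
\[
\frac1{\Cp_\delta(E)}\ge s\delta^s\int_\delta^\infty\frac{r^{-s-1}}{N_E(r)}\,dr\ge\frac1{N_E(\delta)}.
\]
Inserting the first inequality in \eqref{basic} gives \cite[Lemma 13]{B}, from which \eqref{old} is derived. By the second, \eqref{cover} implies $\overline k_s(E)\le k$. It also implies that $\Gamma_E(T)=T\delta^s\le\max(C_E\delta^{-k},1)$ at $\delta=\delta_E(T)$, whence
\begin{equation}\label{gammacover}
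\Gamma_E(T)\le\max\Big(1,\ C_E^{\frac s{s+k}}\,T^{\frac k{s+k}}\Big).
\end{equation}
\end{remark}

We now confine the data to the unit cube, as in \cite{B}, and take $s<d$. Put $B=\sup_x\int_{[0,1]^d}|x-y|^{-s}dy$. For $K\ge2B$, let
\[
M(E;n,K)=\max\big\{|P_n\cap E|:\ P_n\subset[0,1]^d,\ I_s(P_n)\le K\big\}.
\]

\begin{theorem}\label{profile}
Let $0<s<d$ and $K\ge2B$. For every nonempty compact $E\subset[0,1]^d$,
\begin{equation}\label{twosided}
\frac13\le\frac{M(E;n,K)}{\min\big(n,\Gamma_E(Kn^2)\big)}\le\frac{1+\sqrt5}2.
\end{equation}
Consequently,
\[
\limsup_{n\to\infty}\frac{\log M(E;n,K)}{\log n}=\frac{2\overline k_s(E)}{s+\overline k_s(E)},\qquad
\liminf_{n\to\infty}\frac{\log M(E;n,K)}{\log n}=\frac{2\underline k_s(E)}{s+\underline k_s(E)}.
\]
\end{theorem}

Thus bounded energy saves a power of $n$ on $E$ exactly when $\overline k_s(E)<s$. This can happen even if the Minkowski dimension of $E$ exceeds $s$.

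Next, let $E^\epsilon$ be the closed $\epsilon$-neighborhood of $E$.

\begin{theorem}\label{thick}
Under the hypotheses of Theorem \ref{profile}, let $0<\epsilon\le1$ and $\rho=\max(\epsilon,\delta_E(Kn^2))$. Then
\[
M(E^\epsilon;n,K)\approx n\,\min\Big(1,\sqrt{K\rho^s\Cp_\rho(E)}\Big).
\]
In particular, if \eqref{cover} holds with $0<k<s$, then
\begin{equation}\label{thickbound}
M(E^\epsilon;n,K)\lesssim n^{\frac{2k}{s+k}}+n\,\epsilon^{\frac{s-k}2},
\end{equation}
with a constant that also depends on $K$ and $C_E$.
\end{theorem}

The exponent in \eqref{old} therefore persists up to thickness $n^{-2/(s+k)}$, whereas \cite[Theorem 7]{B} allows thickness of order $n^{-1/k}$. The new threshold is optimal, because a $k$-dimensional face of the cube has $\Cp_\epsilon\approx\epsilon^{-k}$.

We turn to many planes. Let $k\ge1$ be an integer, let $k<s<d$, and let $j$ be the integer with $j<s\le j+1$. Define
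\[
\Lambda(n,m,K)=
\begin{cases}
\dfrac{n^2}{m^{1+(j+1)/k}}+\dfrac{n\,(Kn)^{j/s}}{m^{1+j/k}}&\text{if }m\le(Kn)^{k/s},\\[3mm]
\dfrac{Kn^2}{m^{1+s/k}}&\text{if }m>(Kn)^{k/s}.
\end{cases}
\]
For $K\ge1$, each term in the first line is at most the expression in the second. So for all $m\ge2$,
\begin{equation}\label{crude}
\Lambda(n,m,K)\le2Kn^2m^{-1-s/k}.
\end{equation}

\begin{theorem}\label{planes}
Let $1\le k<s<d$ with $k$ an integer, and let $K\ge1$ and $m\ge2$. Let $P_n\subset[0,1]^d$ satisfy $I_s(P_n)\le K$. Let $\Pi$ be a family of $m$-rich $k$-planes such that any two distinct points of $P_n$ lie together on at most $\kappa$ of them. Then
\[
|\Pi|\lesssim\kappa\,\Lambda(n,m,K).
\]
\end{theorem}

For lines one can always take $\kappa=1$. For $k\ge2$ some such hypothesis is needed, since a rich line lies in infinitely many $k$-planes. Taking $|\Pi|=1$ gives $m\lesssim(Kn^2)^{k/(s+k)}$, which is \eqref{old} for a plane, up to the constant.

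\begin{theorem}\label{sharp}
Let $1\le k<s<d$ with $k$ an integer. There are $K_0\ge1$ and $c>0$, depending only on $d$ and $s$, with the following property. Let $2\le m\le cn^{2k/(s+k)}$, and suppose that either $m\ge n^{k/s}$, or $s>2k$ and $s\notin\Z$. Then some $P_n\subset[0,1]^d$ with $I_s(P_n)\le K_0$ has at least $c\,\Lambda(n,m,K_0)$ $m$-rich $k$-planes, any two of which meet in at most one point.
\end{theorem}

\subsection{Examples}

\subsubsection{Inverted lattices}

Let $a>0$ and $0<s<d$; constants here may depend on $a$. Let $E$ consist of the origin and the points $x_z=z/|z|^{1+a}$ with $z\in\{1,2,\dots\}^d$. There are $O(R^d)$ points with $|z|\le R$, and the rest of $E$ lies in $B(0,R^{-a})$. On the shell $R\le|z|\le2R$ we have $|x_z-x_{z'}|\approx R^{-1-a}|z-z'|$. It follows that $N_E(\delta)\approx\delta^{-k}$ for small $\delta$, with $k=d/(1+a)$.

Now define $R$ by $\delta^{-s}=R^{d+as}$. A probability measure on $E$ gives mass at least $1/2$ either to the points with $|z|\le R$ or to $B(0,R^{-a})$. In both cases its $\phi_\delta$-energy is $\gtrsim R^{-d}$. The uniform measure on the shell has $\phi_\delta$-energy $\lesssim R^{-d}+\delta^sR^{as}=2R^{-d}$. Hence $\Cp_\delta(E)\approx R^d$, and both profiles equal $sd/(d+as)$. The exponent in Theorem \ref{profile} is
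\[
\frac{2d}{2d+as},\qquad\text{while \eqref{old} gives}\qquad\frac{2d}{d+s+as}\quad\text{if } s>k.
\]
The first is always smaller. It is less than $1$ also for $s\le k$, where \eqref{old} does not apply.

\subsubsection{Lines in three dimensions}

Let $d=3$ and $2<s<3$. By Theorems \ref{planes} and \ref{sharp}, the largest number of $m$-rich lines of a set in the cube with $I_s(P_n)\le K_0$ has order
\[
\frac{n^2}{m^4}\ \ (2\le m\le n^{1-2/s}),\qquad
\frac{n^{1+2/s}}{m^3}\ \ (n^{1-2/s}\le m\le n^{1/s}),\qquad
\frac{n^2}{m^{s+1}}\ \ (n^{1/s}\le m\le cn^{2/(s+1)})
\]
for large $n$. Adding up the energies of the lines gives the third expression throughout.

\section{Proof of the results on a single set}\label{oneset}

\subsection{Proof of Theorem \ref{main}}

(a) We may assume $m\ge1$. Testing the capacity with the uniform measure on $Q=P_n\cap E$ gives
\[
\frac{m^2}{\Cp_\delta(E)}\le\sum_{p,p'\in Q}\phi_\delta(p-p')\le m+\delta^s\En(Q)\le m+\delta^sT.
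\]
This is \eqref{basic}. At $\delta=\delta_E(T)$ it reads $m^2\le\Gamma m+\Gamma^2$, where $\Gamma=\Gamma_E(T)$. Hence $m\le\frac{1+\sqrt5}2\Gamma$.

For equality, let $E=P_2$ consist of two points at distance $1$, so that $T=2$. With $t=\delta^s\le1$ we have $\Cp_\delta(E)=2/(1+t)$. This equals $2t$ when $1+t=(1+\sqrt5)/2$, and then $m=(1+t)\Gamma$.

\medskip
(b) We choose the points greedily, in the manner of Leja points, but only from the support of an equilibrium measure. For kernels with values in $\{0,1\}$, the corresponding statement is the theorem of Motzkin and Straus \cite{MS}.

Let $\delta=\delta_E(T)$, $\Gamma=\Gamma_E(T)$ and $N=\lfloor\Gamma\rfloor$. Let $\mu$ attain the minimum defining $\Cp_\delta(E)$, and put $U(x)=\int\phi_\delta(x-y)\,d\mu(y)$. Perturbing $\mu$ towards a point mass shows that $U\ge1/\Gamma$ on $E$; see \cite[Lemma 2.1]{F}. Since $U$ is continuous and $\int U\,d\mu=1/\Gamma$, we have $U=1/\Gamma$ on the support of $\mu$.

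Suppose that $p_1,\dots,p_i$ have been chosen in the support, where $0\le i<N$. The function $\sum_{l\le i}\phi_\delta(x-p_l)$ has $\mu$-mean $i/\Gamma$. So there is a point $p_{i+1}$ in the support with
\[
\sum_{l\le i}\phi_\delta(p_{i+1}-p_l)\le\frac i\Gamma<1.
\]
Every term is less than $1$. Hence $p_{i+1}$ is a new point, and the $l$-th term equals $\delta^s|p_{i+1}-p_l|^{-s}$. For $Q=\{p_1,\dots,p_N\}$ we obtain
\[
\delta^s\En(Q)\le\frac{N(N-1)}\Gamma\le\Gamma=\delta^sT.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{profile}}

\begin{lemma}\label{pad}
If $s<d$, every $Q\subset[0,1]^d$ with $|Q|\le n$ is contained in some $P_n\subset[0,1]^d$ with $\En(P_n)\le\En(Q)+Bn^2$.
\end{lemma}

\begin{proof}
Add $n-|Q|$ independent uniform points. Almost surely all points are distinct, and each new ordered pair contributes at most $B$ in expectation.
\end{proof}

The upper bound in \eqref{twosided} follows from Theorem \ref{main}(a) and \eqref{gamma}. For the lower bound, apply Theorem \ref{main}(b) with $T=Kn^2/2$. By \eqref{gamma}, the resulting set has at least $\Gamma_E(T)/2\ge\Gamma_E(Kn^2)/3$ points. If it has more than $n$ points, keep $n$ of them. Now apply Lemma \ref{pad} and use $B\le K/2$.

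For the exponents, write $\Cp_\delta(E)=\delta^{-\beta(\delta)}$ for $\delta<1$. At $\delta=\delta_E(T)$ we have $T=\delta^{-s-\beta(\delta)}$, so
\[
\frac{\log\Gamma_E(T)}{\log T}=\frac{\beta(\delta)}{s+\beta(\delta)}.
\]
As $T\to\infty$, the number $\delta_E(T)$ decreases continuously to $0$. So the upper and lower limits of the left side are $\overline k_s/(s+\overline k_s)$ and $\underline k_s/(s+\underline k_s)$. By \eqref{gamma}, they do not change if $T$ is restricted to the values $Kn^2$. Finally, $\Gamma_E(Kn^2)\le n\Gamma_E(K)$, so taking the minimum with $n$ in \eqref{twosided} changes only a bounded factor. \qed

\subsection{Proof of Theorem \ref{thick}}

Put $T=Kn^2$ and $X=(T\rho^s\Cp_\rho(E))^{1/2}$. We must show that $M(E^\epsilon;n,K)\approx\min(n,X)$. Since $\rho\ge\delta_E(T)$, we have $\Cp_\rho(E)\le T\rho^s$, and so $\Cp_\rho(E)\le X$.

Let $I_s(P_n)\le K$, $Q=P_n\cap E^\epsilon$ and $m=|Q|\ge1$. For $p\in Q$ choose $p^*\in E$ with $|p-p^*|\le\rho$. For $p,q\in Q$ we have $\max(|p-q|,\rho)\le3\max(|p^*-q^*|,\rho)$, that is, $\phi_\rho(p^*-q^*)\le3^s\phi_\rho(p-q)$. Test the capacity with the measure that puts mass $1/m$ at each $p^*$, counted with multiplicity. This gives
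\[
m^2\le3^s\Cp_\rho(E)(m+\rho^sT)\le3^s(Xm+X^2),
\]
and hence $m\lesssim X$.

If $\rho=\delta_E(T)$, then $X=\Gamma_E(T)$ and the lower bound follows from Theorem \ref{profile}. Suppose that $\rho=\epsilon$. Draw $x$ from a measure attaining $\Cp_\epsilon(E)$. Then draw $y$ uniformly from $B(x,\epsilon)\cap[0,1]^d$, a set of volume $\approx\epsilon^d$. For two independent draws,
\[
\mathbb E\big(|y-y'|^{-s}\,\big|\,x,x'\big)\lesssim\max(\epsilon,|x-x'|)^{-s}=\epsilon^{-s}\phi_\epsilon(x-x').
\]
Indeed, if $|x-x'|\ge4\epsilon$ then $|y-y'|\ge|x-x'|/2$. Otherwise the expectation is $\lesssim\epsilon^{-d}\int_{|z|\le6\epsilon}|z|^{-s}dz\lesssim\epsilon^{-s}$.

So $m$ independent draws have expected energy $\lesssim m^2T/X^2$. This is at most $T/2$ for $m=\lfloor c'X\rfloor$, with $c'$ a small constant. Lemma \ref{pad} gives $M(E^\epsilon;n,K)\ge\min(n,\lfloor c'X\rfloor)$. As $M(E^\epsilon;n,K)\ge1$, the lower bound follows.

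Estimate \eqref{thickbound} follows from \eqref{gammacover} when $\rho=\delta_E(T)$, and from $\Cp_\epsilon(E)\le N_E(\epsilon)$ when $\rho=\epsilon$. \qed

\section{Proof of Theorems \ref{planes} and \ref{sharp}}\label{manyplanes}

To count planes we replace the Riesz kernel by a kernel adapted to $P_n$. It has the form $\langle u_p,u_{p'}\rangle^2$, where $u_p$ is a normalized linear image of the vector of monomials at $p$. Each rich plane contributes a definite amount to the sum of this kernel. The whole sum is small if polynomials restricted to subsets of $P_n$ span large spaces, and we derive this from the energy bound.

The use of monomial vectors for rich lines is due to Dvir and Gopi \cite{DG}. The normalization goes back to Barthe \cite{Ba} and Forster \cite{Fo}. For its use on incidence problems see \cite{DSW} and \cite{KL}; the latter also combines it with sums of squared inner products on lines.

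\subsection{Three lemmas}

The first lemma is a variant of Barthe's theorem. We include a proof.

\begin{lemma}\label{isotropic}
Let $v_p$, $p\in P$, be finitely many nonzero vectors in $\R^N$. Suppose that the weights $w_p>0$ satisfy
\[
\sum_{p\in S}w_p\le\dim\operatorname{span}\{v_p:p\in S\}\qquad\text{for all }S\subset P.
\]
Then there is an invertible matrix $A$ such that the unit vectors $u_p=Av_p/|Av_p|$ satisfy
\[
\sum_{p,p'\in P}\langle u_p,u_{p'}\rangle^2\le4\sum_{p\in P}\frac1{w_p}.
\]
\end{lemma}

\begin{proof}
By Edmonds' description of the matroid polytope \cite{Ed}, the hypothesis says that $w$ is a convex combination of indicator vectors of sets $S$ for which $(v_p)_{p\in S}$ is linearly independent. For $x\in\R^P$ put $R(x)=I+\sum_pe^{x_p}v_pv_p^{T}$. By the Cauchy--Binet formula,
\[
\det R(x)=\sum_{S\text{ independent}}g_S\exp\Big(\sum_{p\in S}x_p\Big)\ge\big(\min_Sg_S\big)\,e^{\langle w,x\rangle},
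\]
where $g_S>0$ is the Gram determinant and $g_\emptyset=1$. So $F(x)=\log\det R(x)-\langle w,x\rangle$ is bounded below.

Let $\eta=\frac12\min_pw_p$, and let $x$ minimize $F(x)+\eta\sqrt{1+|x|^2}$. Then $|\nabla F(x)|\le\eta$. With $A=R(x)^{-1/2}$ we have $\partial_pF(x)=e^{x_p}|Av_p|^2-w_p$, so $w_p\le2e^{x_p}|Av_p|^2$. Therefore, as quadratic forms,
\[
\sum_pw_pu_pu_p^T\le2A(R(x)-I)A\le2I.
\]
For each $p$, the sum of $\langle u_p,u_{p'}\rangle^2$ over those $p'$ with $w_{p'}\ge w_p$ is thus at most $2/w_p$. Sum over $p$ and use symmetry.
\end{proof}

For $S\subset\C^d$, let $H_S(D)$ be the dimension of the space of restrictions to $S$ of polynomials of degree at most $D$. Our varieties are complex and may be reducible. The degree of a variety of pure dimension is the sum of the degrees of its components. We use the following bound of Chardin and Philippon \cite[Corollaire 3]{CP}, applied to projective closures.

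\begin{prop}\label{CPbound}
Let $X\subset\C^d$ be the common zero set of a family of polynomials of degree at most $e$, where $e\ge1$. Let $Y$ be a union of $t$-dimensional irreducible components of $X$. Then
\[
H_Y(\nu)\ge\binom{\nu-(d-t)(e-1)+t}{t}\deg Y\qquad\text{for }\nu>(d-t)(e-1).
\]
In particular, $H_Y((d+1)e)\ge e^t\deg Y/t!$.
\end{prop}

The sets $X_i$ in the next proof are the finite degree closures of Nie and Wang \cite{NW}.

\begin{lemma}\label{varieties}
Let $S\subset\C^d$ be finite and nonempty, and let $D\ge(d+1)^{d+1}$. Then $S\subset Y_0\cup\dots\cup Y_d$, where each $Y_t$ is either empty or a variety of pure dimension $t$ with
\[
\deg Y_t\lesssim H_S(D)\,D^{-t}.
\]
\end{lemma}

\begin{proof}
Put $D_0=\lfloor D/(d+1)^{d+1}\rfloor$ and $D_i=(d+1)^iD_0$ for $i\le d+1$. Let $X_i$ be the common zero set of all polynomials of degree at most $D_i$ that vanish on $S$. Then $X_0\supset\dots\supset X_{d+1}\supset S$. For $0\le i\le d$, let $Y_{i,t}$ be the union of the $t$-dimensional irreducible varieties that are components of both $X_i$ and $X_{i+1}$. Set $Y_t=\bigcup_iY_{i,t}$.

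Let $p\in S$. The $d+2$ local dimensions $\dim_pX_i$ lie in $\{0,\dots,d\}$ and do not increase. So $\dim_pX_i=\dim_pX_{i+1}=t$ for some $i$ and $t$. A $t$-dimensional component of $X_{i+1}$ through $p$ lies in a component of $X_i$ of dimension at most $t$, and must equal it. Hence $p\in Y_{i,t}$.

A polynomial of degree at most $D_{i+1}$ that vanishes on $S$ also vanishes on $Y_{i,t}\subset X_{i+1}$. Applying Proposition \ref{CPbound} to $X_i$, we get
\[
H_S(D)\ge H_S(D_{i+1})\ge H_{Y_{i,t}}(D_{i+1})\ge D_i^t\deg Y_{i,t}/t!.
\]
Since $D_i\approx D$, summing over $i$ proves the lemma.
\end{proof}

The last lemma is a standard covering estimate; compare \cite{W}. We need linear dependence on the degree.

\begin{lemma}\label{separated}
Let $Y\subset\C^d$ be a variety of pure dimension $t$, and let $0<\delta\le1$. A $\delta$-separated subset of $Y\cap[0,1]^d$ has $\lesssim\delta^{-t}\deg Y$ points.
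\end{lemma}

\begin{proof}
This is clear for $t=0$, so let $t\ge1$. The open balls of radius $\delta/2$ in $\C^d$ about the given points are disjoint. They lie in $\Omega=([-1,2]+i[-\delta,\delta])^d$. By Lelong's inequality, $Y$ has $2t$-dimensional volume at least $\pi^t(\delta/2)^{2t}/t!$ in each ball.

By Wirtinger's theorem, the volume of $Y\cap\Omega$ is the sum of the volumes of its projections to the coordinate subspaces $\C^t$, counted with multiplicity. (Both facts are in \cite{Ch}.) Almost every fiber of such a projection is finite, and so has at most $\deg Y$ points. The projection of $\Omega$ has volume $(6\delta)^t$. Thus $Y\cap\Omega$ has volume at most $\binom dt(6\delta)^t\deg Y$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{planes}}

For each $\pi\in\Pi$, fix a set $Q_\pi\subset P_n\cap\pi$ of exactly $m$ points. The set $\pi\cap[0,1]^d$ satisfies \eqref{cover} with a constant depending only on $d$. Since $m\ge2>(1+\sqrt5)/2$, Theorem \ref{main}(a) and \eqref{gammacover} give $\En(Q_\pi)\gtrsim m^{1+s/k}$. Also $\sum_\pi\En(Q_\pi)\le\kappa Kn^2$. This proves the theorem for $m>(Kn)^{k/s}$.

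Now let $m\le(Kn)^{k/s}$, and put
\[
D=\lfloor(m/2)^{1/k}\rfloor-1,\qquad r=(Kn)^{-1/s}.
\]
If $D<(d+1)^{d+1}$, then $m\lesssim1$ and the trivial bound $|\Pi|\le\kappa n^2$ suffices. So assume $D\ge(d+1)^{d+1}$. Then $D\approx m^{1/k}$ and $rD\le1$. Let $v_p=(p^\alpha)_{|\alpha|\le D}$ be the vector of monomials at $p$. For $S\subset P_n$, the span of $\{v_p:p\in S\}$ has dimension $H_S(D)$.

\medskip
\emph{The weights.} Let $\rho_p$ be the distance from $p$ to the nearest other point of $P_n$. Set
\[
a_p=\max\big(1,(r/\rho_p)^s\big),\qquad b=\frac n{D^{j+1}}+\frac1{(rD)^j}.
\]
Since $\sum_p\rho_p^{-s}\le Kn^2=nr^{-s}$, we have $\sum_pa_p\le2n$. We claim that
\begin{equation}\label{claim}
\sum_{p\in S}\frac1{a_p}\lesssim b\,H_S(D)\qquad\text{for every nonempty }S\subset P_n.
\end{equation}

Take $Y_0,\dots,Y_d$ from Lemma \ref{varieties}. If $Y_t$ is nonempty for some $t\ge j+1$, then $H_S(D)\gtrsim D^{j+1}$. In that case \eqref{claim} holds because its left side is at most $n$.

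Otherwise $S\subset Y_0\cup\dots\cup Y_j$. Fix $t\le j$, and group the points of $S\cap Y_t$ by the least integer $i\ge0$ with $\rho_p\ge2^{-i}r$. The $i$-th group is $2^{-i}r$-separated, and its points have $1/a_p\le2^{(1-i)s}$. By Lemma \ref{separated},
\[
\sum_{p\in S\cap Y_t}\frac1{a_p}\lesssim r^{-t}\deg Y_t\sum_{i\ge0}2^{i(t-s)}\lesssim\frac{H_S(D)}{(rD)^t}\le\frac{H_S(D)}{(rD)^j}.
\]
Here we used $t\le j<s$ and $rD\le1$. Summing over $t$ proves \eqref{claim}.

By \eqref{claim}, Lemma \ref{isotropic} applies with $w_p=c'/(ba_p)$, for a small constant $c'$. It gives unit vectors $u_p$ with
\begin{equation}\label{total}
\sum_{p,p'\in P_n}\langle u_p,u_{p'}\rangle^2\lesssim b\sum_pa_p\le2bn.
\end{equation}

\emph{The contribution of a plane.} The vectors $u_p$ with $p\in Q_\pi$ span a space of dimension at most $\binom{D+k}k\le(D+1)^k\le m/2$. Their Gram matrix therefore has trace $m$ and rank at most $m/2$. By Cauchy--Schwarz on its eigenvalues, the squares of its entries add up to at least $2m$. Removing the diagonal, we get
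\[
\sum_{p\ne p';\ p,p'\in Q_\pi}\langle u_p,u_{p'}\rangle^2\ge m.
\]
Sum over $\pi$. Each pair occurs at most $\kappa$ times, so \eqref{total} yields
\[
m|\Pi|\lesssim\kappa bn\approx\kappa\left(\frac{n^2}{m^{(j+1)/k}}+\frac{n(Kn)^{j/s}}{m^{j/k}}\right).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{sharp}}

We first find many rich planes in a grid. For lines this is the classical construction of Erd\H{o}s.

\begin{lemma}\label{grid}
There is $c_1\in(0,1)$, depending only on $d$, with the following property. If $2k\le J\le d$ and $2\le m\le c_1q^k$, then the grid $G=\{1,\dots,q\}^J$ has $\gtrsim q^{2J}m^{-1-J/k}$ $m$-rich $k$-planes in $\R^J$, any two of which meet in at most one point.
\end{lemma}

\begin{proof}
We claim that for large $h$ there are $\gtrsim h^J$ subspaces of $\R^J$ of dimension $k$ which pairwise meet only at $0$, each spanned by integer vectors in $[-h,h]^J$.

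Suppose that $J>2k$. By a theorem of Katznelson \cite{K}, for $1\le t<2k$ there are $O(h^{Jt})$ integer $J\times2k$ matrices of rank $t$ with entries in $[-h,h]$. Consider the $\approx h^{Jk}$ integer $J\times k$ matrices of rank $k$ with such entries. Only $O(h^{J(2k-1)})$ ordered pairs of them, equal pairs included, have column spaces that meet nontrivially. Tur\'an's theorem gives a subfamily of size $\gtrsim h^{2Jk}/h^{J(2k-1)}=h^J$ in which no two distinct members form such a pair.

Suppose that $J=2k$. Fix a number field $F$ of degree $k$ with integral basis $\omega_1,\dots,\omega_k$, and use it to identify $\mathcal O_F^2$ with $\Z^{2k}$. The points of $\mathbb P^1(F)$ give pairwise complementary rational subspaces of dimension $k$. By Schanuel's theorem \cite{S}, the number of these points with absolute height at most $X$ is asymptotic to $c_FX^{2k}$, with $c_F>0$. Since the class group is finite, each such point has a representative $(\alpha,\beta)\in\mathcal O_F^2$ with $\prod_\sigma\max(|\sigma\alpha|,|\sigma\beta|)\lesssim X^k$, the product being over the $k$ embeddings of $F$. By Dirichlet's unit theorem, we may multiply by a unit to make the factors comparable. The vectors $(\omega_i\alpha,\omega_i\beta)$ then span the subspace and have coordinates $O(X)$. Taking $X$ to be a small multiple of $h$ proves the claim.

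Now let $\ell=\lceil m^{1/k}\rceil$ and $h=q/(4k\ell)$, which is large if $c_1$ is small. Each nonzero integer vector in $[-h,h]^J$ lies in at most one of our subspaces. After discarding at most half of them, we may therefore assume that each subspace $W$ contains $O(1)$ such vectors. A translate of $W$ meets $[1,q]^J$ in a union of $O(\ell^k)$ sets of diameter at most $h$. Hence it contains $O(m)$ points of $G$.

Let $e_1,\dots,e_k\in[-h,h]^J$ be integer vectors spanning $W$, and let $x\in G\cap[q/3,2q/3]^J$. The $\ell^k\ge m$ points $x+\sum_i\lambda_ie_i$, with integers $0\le\lambda_i<\ell$, lie in $G$. So the $m$-rich translates of $W$ cover $\gtrsim q^J$ points of $G$, and there are $\gtrsim q^J/m$ of them. In total we obtain $\gtrsim h^Jq^J/m\approx q^{2J}m^{-1-J/k}$ planes. Any two are disjoint or meet in one point.
\end{proof}

Next we place grids in the cube. Let $G'=\frac1{2q}\{1,\dots,q\}^J\times\{0\}^{d-J}$. Summing over difference vectors gives
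\[
\En(G')\lesssim q^{2J}\quad\text{if }J>s,\qquad\En(G')\lesssim q^{J+s}\quad\text{if }J<s.
\]
When $J<s$, take $g$ translates of $G'$ by independent uniform vectors in $[0,1/2]^d$. Almost surely they lie in distinct parallel $J$-planes. A pair of points from different translates contributes at most $2^dB$ in expectation. So for some choice the union has energy $\lesssim gq^{J+s}+(gq^J)^2$.

By Lemma \ref{pad}, there is thus a constant $K_0\ge1$ such that each of the following is contained in a set $P_n\subset[0,1]^d$ with $I_s(P_n)\le K_0$:
\begin{itemize}
\item[(i)] one copy of $G'$, if $s<J\le d$ and $q^J\le n$;
\item[(ii)] $g$ copies of $G'$ in distinct parallel $J$-planes, if $J<s$, $gq^J\le n$ and $gq^{J+s}\le n^2$.
\end{itemize}
Put $c_2=2^{-k}c_1$ and $\Lambda=\Lambda(n,m,K_0)$.

\medskip
\emph{Case 1: $m\ge c_2n^{k/s}$.} Use (ii) with
\[
J=k,\qquad q=\lceil m^{1/k}\rceil,\qquad g=\big\lfloor\min(nq^{-k},\,n^2q^{-k-s})\big\rfloor.
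\]
If $c$ is small, the assumption $m\le cn^{2k/(s+k)}$ gives $g\ge1$. Since $q^s\gtrsim n$, we have $g\gtrsim n^2m^{-1-s/k}$. By \eqref{crude}, $g\gtrsim\Lambda$. The $g$ planes are disjoint and $m$-rich.

\medskip
\emph{Case 2: $m<c_2n^{k/s}$.} By hypothesis, $2k\le j<s<j+1\le d$. Use (ii) with $J=j$, $q=\lfloor n^{1/s}\rfloor$ and $g=\lfloor n/q^j\rfloor$. Since $m\le c_1q^k$, Lemma \ref{grid} applies to each copy. Planes from different copies are disjoint, and in all there are
\[
\gtrsim g\,q^{2j}m^{-1-j/k}\approx n^{1+j/s}m^{-1-j/k}
\]
of them. If $m\ge c_2n^{k(1-j/s)}$, this is $\gtrsim\Lambda$.

If $m<c_2n^{k(1-j/s)}$, then $\Lambda\approx n^2m^{-1-(j+1)/k}$. Use (i) with $J=j+1$ and $q=\lfloor n^{1/J}\rfloor$. Since $s<j+1$, we have $1-j/s<1/J$, and so $m\le c_1q^k$. Lemma \ref{grid} gives $\gtrsim n^2m^{-1-(j+1)/k}\approx\Lambda$ planes. Decreasing $c$ if necessary completes the proof. \qed

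\end{document}
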